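# Optimal Variational Regret Bounds without Smoothness

Claude

*Autonomous unpublished manuscript*

#### Abstract

In this paper, we determine how the regret of online convex optimization depends on the functional variation $V$ when the losses are $G$-Lipschitz, possibly nonsmooth, and seen through one subgradient per round at the played point. On a $d$-dimensional domain of diameter $D$, in any norm, we obtain *static* regret $O(\sqrt{dGDV}+dGD)$. This bound is independent of the horizon and is optimal for the $\ell_\infty$ norm. In the Euclidean norm, we obtain *dynamic* regret $\tilde O(\sqrt{AV}+A)$ against every comparator sequence of path length $P$, where $A=G(w+\sqrt d\,P)$ and $w$ is the Gaussian width of the domain. For $V\ge GP/\sqrt d$ and long horizons, this is optimal up to logarithms on *every* convex body. Neither $V$ nor $P$ has to be known.

## 1 Introduction

A learner should have small regret when its losses change slowly. Yang [21] asked whether one gradient per round suffices for regret of order $\sqrt{V_T^f}$, where $V_T^f$ is the total change of the losses in the supremum norm. He studied an online version of Nesterov's method for smooth losses. His theorems require an inverse step size that grows linearly in $V_T^f$, so the bounds they give are never smaller than $2V_T^f$. The square-root rate was therefore left open for large variation.

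Other first-order results of this kind also rely on smoothness. This includes gradient-variation bounds [7, 17, 25, 23] and recent accelerated tracking methods [11]. Nonsmooth terms of known structure are allowed in [22], while the bounds of [26] return to order $\sqrt T$ for general Lipschitz losses. Campolongo and Orabona [6] remove smoothness by using the entire loss function, and obtain a bound linear in $V_T^f$. They observe that a first-order version would conflict with the $\Omega(1/\sqrt T)$ lower bound for nonsmooth minimization. That lower bound needs $d\gtrsim T$, however, and MetaGrad [8] has regret $O(d\log T)$ on a single fixed loss.

We show that the square-root rate holds without smoothness, for static and moving comparators, and we identify its dependence on the domain. Some such dependence is unavoidable, even for linear losses. The main idea is that a new subgradient also gives a cutting plane for the *previous* loss, valid up to the change between the two losses. We add a small multiple of this cut to the learner's model, and it pays for the error of using the previous subgradient as a prediction.

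The method builds on optimism [7, 17], the perturbed leader [10] and its analysis through multiplicative stability [1], and the Steiner point of a work function from convex body chasing [2, 18]. Keeping the linearization error as a negative term is an idea from the smooth setting [20]. For one fixed loss, related domain-dependent rates were obtained with a bundle method in [13].

## 2 Preliminaries and Notations

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and write $a_\pm=\max\{\pm a,0\}$. In round $t=1,\dots,T$ the learner plays $x_t\in\Omega$, suffers $f_t(x_t)$, and observes only a subgradient $g_t$ of $f_t$ at $x_t$. We set $g_0=0$. The dynamic regret against $u_1,\dots,u_T\in\Omega$ is
$$\mathcal R_T(u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$
The static regret $\mathcal R_T^s$ is its supremum over constant sequences. The dynamic regret of [21] is the case in which $u_t$ minimizes $f_t$. The functional variation and the path length are
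$$V_T^f=\sum_{t=2}^T\sup_{x\in\Omega}|f_t(x)-f_{t-1}(x)|,\qquad P=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
Table 1 compares our bounds with earlier ones. There $V_T^g=\sum_t\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2$, and $\tilde O$ hides logarithms of $d$ and $T$.

| Regret | Reference | Bound | Remark |
|---|---|---|---|
| static | [7, 17] | $O(1+\sqrt{V_T^g})$ | smooth |
| static | [21] | $O(1+V_T^f)$ | smooth |
| static | Theorem 1 | $O(\sqrt{dV_T^f}+d)$ | nonsmooth, any norm |
| dynamic | [3] | $O((1+V_T^f)^{1/3}T^{2/3})$ | nonsmooth, allows noise |
| dynamic | [24] | $O(\sqrt{T(1+P)})$ | nonsmooth |
| dynamic | [25, 23] | $O(\sqrt{(1+P+V_T^g)(1+P)})$ | smooth |
| dynamic | [21] | $O(\sqrt{(1+V_T^f)(1+P)}+V_T^f)$ | smooth |
| dynamic | [6] | $O(\min\{1+V_T^f,\sqrt{T(1+P)}\})$ | entire loss observed |
| dynamic | Theorem 2 | $\tilde O(\sqrt{AV_T^f}+A)$ | nonsmooth, $A=w(\Omega)+\sqrt dP$ |

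Table 1: Variational regret bounds, with Lipschitz, smoothness and diameter constants set to one.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is compact and convex, has nonempty interior, and has diameter $D$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz on $\Omega$, and $\|g_t\|_*\le G$.

The Gaussian width is $w(\Omega)=\mathbb E\max_{u\in\Omega}\langle\gamma,u\rangle$ with $\gamma\sim N(0,I)$. In the Euclidean norm, $D/\sqrt{2\pi}\le w(\Omega)\le\sqrt d\,D$, and $w(\Omega)=O(D\sqrt{\log M})$ for a polytope with $M$ vertices.

Let $\tau=\ln(eT)$. We state our bounds in terms of $C_P=C_0+\kappa P$, in two settings:

- **(N)** For an arbitrary norm, $C_0=dD$ and $\kappa=d+\tau$.
- **(E)** For the Euclidean norm, $C_0=3\sqrt\tau\,w(\Omega)$ and $\kappa=\sqrt{d\tau}+\tau$.

In both settings $C_P\ge D+2P$. Finally, define
$$\Delta_t(u)=f_t(u)-f_t(x_t)-\langle g_t,u-x_t\rangle\ge0,\qquad z_t(u)=\langle g_t-g_{t-1},u-x_t\rangle,$$
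$$\delta_t=\sup_\Omega(f_t-f_{t-1})-\inf_\Omega(f_t-f_{t-1}),\qquad \bar V=\sum_{t=2}^T\delta_t\le2V_T^f.$$

## 3 Optimistic Steiner Point Method

We first recall the Steiner point of a function. We then give the online method and its regret bounds, followed by lower bounds and two extensions.

### 3.1 The Steiner Point of a Function

Let $\xi$ be a random vector with a density and mean zero. For a continuous convex $W:\Omega\to\mathbb R$, let $X_W(\xi)$ minimize $W(u)+\langle\xi,u\rangle$ over $\Omega$, with ties broken by least Euclidean norm. Define
$$\Phi(W)=\mathbb E\min_{u\in\Omega}\{W(u)+\langle\xi,u\rangle\},\qquad S(W)=\mathbb E\,X_W(\xi)\in\Omega .$$
Since $\mathbb E\xi=0$, we have $\Phi(W)\le W(u)$ for every $u\in\Omega$. When $\xi$ is uniform on the dual ball, $S(W)$ is the functional Steiner point of [18].

We need distributions that change little under shifts. Given $\lambda>0$, in setting (N) we let $\xi$ have density proportional to $e^{-\|\xi\|_*/\lambda}$, as in [9]. In setting (E) we take $\xi\sim N(0,4\tau\lambda^2I)$.

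### 3.2 The Online Method

Algorithm 1 accepts any hints $m_t$ and vectors $g_t$ with $\|g_t-m_t\|_*\le H$. The two theorems below use $m_t=g_{t-1}$ and $H=2G$.

> **Algorithm 1** Optimistic Steiner Point Method
>
> **Input:** $\alpha\in(0,1]$ and $H>0$. Set $\lambda=6H/\alpha$, $\Lambda=3\lambda\kappa$ and $W_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $m_t$ and play $x_t=S(W_t+\langle m_t,\cdot\rangle)$.
> 2. Receive $g_t$ and set $h_t(u)=\langle g_t,u-x_t\rangle+\alpha\langle g_t-m_t,u-x_t\rangle_+$.
> 3. Set $W_{t+1}(u)=\min_{v\in\Omega}\{W_t(v)+h_t(v)+\Lambda\|u-v\|\}$.

**Theorem 1.** (Variational Static Regret Bound) If $V_T^f\le V$ and $\alpha=\min\{1,\sqrt{37GC_0/(2V)}\}$, then
$$\mathcal R_T^s\le18\sqrt{GC_0V}+37GC_0 .$$
In setting (N), this reads $\mathcal R_T^s\le18\sqrt{dGDV}+37dGD$.

**Theorem 2.** (Variational Dynamic Regret Bound) For every $\alpha\in(0,1]$ and every comparator sequence of path length at most $P$,
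$$\mathcal R_T(u_{1:T})\le2\alpha V_T^f+\frac{37GC_P}{\alpha}.$$
If $V_T^f\le V$ and $\alpha=\min\{1,\sqrt{37GC_P/(2V)}\}$, this is at most $18\sqrt{GC_PV}+37GC_P$.

The proofs use four lemmas. The first takes the place of smoothness.

**Lemma 1.** For any plays, any $t\ge2$ and any $u\in\Omega$, we have $z_t(u)\le\Delta_{t-1}(u)+\delta_t$. Consequently,
$$\sum_{t=1}^Tz_t(u_t)_+\le\sum_{t=1}^T\Delta_t(u_t)+\bar V+GC_P.\tag{1}$$

*Proof of Lemma 1.* By convexity and the definition of $\delta_t$,
$$\langle g_t,u-x_t\rangle\le f_t(u)-f_t(x_t)\le f_{t-1}(u)-f_{t-1}(x_t)+\delta_t .$$
Subtracting $\langle g_{t-1},u-x_t\rangle$ gives $z_t(u)\le\Delta_{t-1}(u)-\Delta_{t-1}(x_t)+\delta_t$, which proves the first claim.

For (1), use $z_1(u_1)\le GD$ and $z_t(u_t)\le z_t(u_{t-1})+2G\|u_t-u_{t-1}\|$, together with $D+2P\le C_P$. ∎

**Lemma 2.** Let $\zeta=0$ in setting (N) and $\zeta=1/(eT)$ in setting (E).

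(i) For $\|v\|_*\le2H$ and every Borel function $F:\mathbb R^d\to[0,M]$,
$$e^{-\alpha/3}\,\mathbb EF(\xi)-\zeta M\le\mathbb EF(\xi+v)\le e^{\alpha/3}\,\mathbb EF(\xi)+\zeta M .$$
(ii) $\mathbb E(\|\xi\|_*-\Lambda)_++3\zeta H\le\lambda/T$.

(iii) $\Phi(0)\ge-\lambda C_0$.

These standard estimates are proved in Appendix A. The next lemma shows that the hinge term in $h_t$ cancels the usual stability cost.

**Lemma 3.** If $\|g_t-m_t\|_*\le H$, then $\Phi(W_{t+1})\ge\Phi(W_t)-\lambda D/T$.

*Proof of Lemma 3.* Put $v=g_t-m_t$, $z(u)=\langle v,u-x_t\rangle$ and $U=W_t+\langle m_t,\cdot-x_t\rangle$. Then $\mathbb EX_U(\xi)=x_t$ and $W_t+h_t=U+z+\alpha z_+$.

*The hint.* Evaluating at $X_U=X_U(\xi)$ gives
$$\Phi(U)=\mathbb E\big[W_t(X_U)+\langle\xi,X_U\rangle\big]+\mathbb E\langle m_t,X_U-x_t\rangle\ge\Phi(W_t).$$

*The prediction error.* Let $\varphi(\xi)=\min_u\{U(u)+\langle\xi,u-x_t\rangle\}$ and $Z(\xi)=z(X_U(\xi))$. For fixed $\xi$, the function $b\mapsto\varphi(\xi+bv)$ is concave with supergradient $Z(\xi+bv)$. This supergradient is therefore nonincreasing in $b$. Since $z+\alpha z_+\ge bz$ for all $b\in[1,1+\alpha]$,
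$$\begin{aligned}\min_u\{W_t(u)+h_t(u)+\langle\xi,u-x_t\rangle\}&\ge\max_{b\in[1,1+\alpha]}\varphi(\xi+bv)\\&=\varphi(\xi)+\int_0^1Z(\xi+bv)\,db+\int_1^{1+\alpha}Z(\xi+bv)_+\,db .\end{aligned}$$
We have $|Z|\le HD$ and $\mathbb EZ(\xi)=0$, so $Z(\xi)_+$ and $Z(\xi)_-$ have a common mean $\mu$. Take expectations and apply Lemma 2(i) to $Z_+$ and $Z_-$. This gives
$$\Phi(W_t+h_t)\ge\Phi(U)+\mu\big[(1+\alpha)e^{-\alpha/3}-e^{\alpha/3}\big]-3\zeta HD .$$
The bracket is nonnegative because $e^{2\alpha/3}\le1+\alpha$ on $[0,1]$.

*Step 3 of the algorithm.* For $u,u'\in\Omega$,
$$\Lambda\|u-u'\|+\langle\xi,u-u'\rangle\ge-D(\|\xi\|_*-\Lambda)_+ .$$
Hence $\Phi(W_{t+1})\ge\Phi(W_t+h_t)-D\,\mathbb E(\|\xi\|_*-\Lambda)_+$. Combining the three estimates with Lemma 2(ii) finishes the proof. ∎

**Lemma 4.** If $\|g_t-m_t\|_*\le H$ for all $t$, then every comparator sequence of path length at most $P$ satisfies
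$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\alpha\sum_{t=1}^T\langle g_t-m_t,u_t-x_t\rangle_++\frac{18HC_P}{\alpha}.$$

*Proof of Lemma 4.* Set $u_{T+1}=u_T$. Step 3 gives
$$W_{t+1}(u_{t+1})\le W_t(u_t)+h_t(u_t)+\Lambda\|u_{t+1}-u_t\|.$$
Summing, and then using Lemmas 3 and 2(iii), we obtain
$$\sum_th_t(u_t)+\Lambda P\ge W_{T+1}(u_T)\ge\Phi(W_{T+1})\ge-\lambda C_0-\lambda D .$$
Thus $-\sum_th_t(u_t)\le3\lambda C_P$, which is the claim. ∎

*Proof of Theorems 1 and 2.* The regret equals $\sum_t\langle g_t,x_t-u_t\rangle-\sum_t\Delta_t(u_t)$. By Lemma 4 and (1),
$$\mathcal R_T(u_{1:T})\le(\alpha-1)\sum_t\Delta_t(u_t)+\alpha\bar V+\alpha GC_P+\frac{36GC_P}\alpha\le2\alpha V_T^f+\frac{37GC_P}\alpha .$$
If the tuned $\alpha$ is below one, the right side is at most $2\sqrt{74GC_PV}$. Otherwise $2V\le37GC_P$, and it is at most $\sqrt{74GC_PV}+37GC_P$. Theorem 1 is the case $P=0$. ∎

**Remark 1.** In [21] the losses take values in $[0,B]$ and are $L$-smooth, and $\frac12\|x-y\|^2\le R$ on $\Omega$. Convexity and smoothness give $\langle\nabla f_t(x),y-y'\rangle\le B+LR$ for all $x,y,y'\in\Omega$. Theorem 1, in the norm with unit ball $\Omega-\Omega$, then gives static regret $O(\sqrt{d(B+LR)V_T^f}+d(B+LR))$.

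**Remark 2.** Each perturbed minimizer is the solution of a convex program in $td$ variables, so $x_t$ can be approximated by sampling. Replacing $x_t$ by a point of $\Omega$ within distance $D/T$ changes $h_t$ by at most $3GD/T$. It therefore adds at most $3GD$ to the bounds.

### 3.3 Lower Bounds

The lower bounds allow the learner to be randomized. After playing $x_t$, it may observe the value and a subgradient of $f_t$ at any one point $y_t$.

**Theorem 3.** (Variational Lower Bounds) There is an absolute constant $c>0$ with the following property. In each case below, for every learner, there are losses satisfying Assumption 2 with $V_T^f\le V$, and comparators of path length at most $P$, such that
$$\mathbb E\,\mathcal R_T(u_{1:T})\ge c\,(\sqrt{AV}+A).$$

(a) The norm is $\ell_\infty$, $\Omega$ is a cube, and $A=dG(D+P)$. Here $V\ge GP$ and $T\ge d(1+P/D)+V/(GD)$.

(b) The norm is Euclidean, $\Omega$ is any convex body, and $A=G\big(w(\Omega)/\ln^3(2d)+\sqrt dP\big)$. Here $V\ge GP/\sqrt d$ and $T\ge T_0$, where $T_0$ is polynomial in $d$, $P/r$ and $V/(Gr)$, and $r$ is the inradius of $\Omega$.

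Part (a) matches Theorem 1 up to an absolute constant, and does the same for Theorem 2 when $\ln T=O(d)$. Part (b) matches both theorems up to logarithms on every domain. We derive both parts from the presence of a cube in a projection of $\Omega$.

**Lemma 5.** Let $\Pi:\mathbb R^d\to\mathbb R^k$ be affine with $\|\Pi x-\Pi y\|_\infty\le\|x-y\|$. Suppose $\Pi\Omega'\supseteq[-s,s]^k$ for some $\Omega'\subseteq\Omega$ of diameter at most $D'$. Let $J\ge1$ be an integer and $A=JkGs$. If $V\ge2(J-1)Gs$ and $T\ge\max\{Jk,V/(2Gs)\}$, then the conclusion of Theorem 3 holds with $P=(J-1)D'$.

*Proof of Lemma 5.* Let $h:\mathbb R^k\to\mathbb R$ be zero or a maximum of signed coordinates. Define
$$f^h(x)=G\max\{h(\Pi x),\ \|\Pi x\|_\infty-2s\}.$$
These functions are convex and $G$-Lipschitz. Since $|h(y)|\le\|y\|_\infty$, any two of them differ by at most $2Gs$, and all are at least $-Gs$. Moreover $f^h(x)=Gh(\Pi x)$ when $\Pi x$ lies in the cube.

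We give two random instances with $J$ phases each. In both, the comparator is a fixed point of $\Omega'$ during each phase.

*First instance.* This uses the classical hard function for the cube; see [5]. Each phase has $\lceil k/8\rceil$ rounds and uses $h(y)=\max_i\sigma_iy_i$ with fresh uniform signs $\sigma$. The last loss is kept until round $T$. The variation is at most $2(J-1)Gs$. The comparator is mapped to $-s\sigma$ and has the minimum loss $-Gs$.

To answer a query with image $y$, scan the coordinates in decreasing order of $|y_i|$, with ties broken by index. Reveal their signs until the first $i$ with $\sigma_iy_i\ge0$, or until none remain. The revealed signs determine a maximizing index, hence the value and a subgradient of $f^h$. Each query reveals at most two new signs in expectation, and the other signs stay uniform.

Fewer than $k/8$ queries of the phase precede any of its plays. By Markov's inequality, some sign is still hidden with probability at least $3/4$. In that event $h(\Pi x_t)\ge0$ with conditional probability at least $1/2$. Each round of a phase thus has expected regret at least $3Gs/8$, for a total of at least $3A/64$.

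*Second instance.* The first instance suffices if $V<2A$. Otherwise let $n=\lfloor V/(2A)\rfloor\ge V/(4A)$. In each phase, for each $i\le k$, use $h(y)=\epsilon_ty_i$ for $n$ rounds, with independent uniform signs $\epsilon_t$. After these $Jkn\le T$ rounds use $h=0$. The variation is at most $2An\le V$.

The learner's expected loss is nonnegative. The best vertex of the cube in each phase gives expected total loss at most $-A\sqrt{n/2}$, by Khintchine's inequality. The expected regret is therefore at least $\sqrt{AV/8}$.

In either case, averaging over the instance yields a fixed loss sequence. ∎

**Lemma 6.** Every convex body $\Omega\subset\mathbb R^d$ has an orthogonal projection, of some rank $k\geq1$, that contains a $k$-dimensional cube of side $2s$ with $ks\ge c\,w(\Omega)/\ln^3(2d)$.

Appendix B deduces this from known results in convex geometry.

*Proof of Theorem 3.* For (a), apply Lemma 5 with $k=d$, $s=D/2$, $D'=D$ and $J=1+\lfloor P/D\rfloor$. Then $JkGs\ge dG(D+P)/4$.

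For (b), apply it twice and keep the larger bound. First use $J=1$ and the cube of Lemma 6, which gives the width term. Here $s\ge c'r/(d\ln^3(2d))$, so the required horizon is polynomial. Then use a cube inside the inscribed ball, with $k=d$, $s=r/\sqrt d$, $D'=2r$ and $J=1+\lfloor P/(2r)\rfloor$. This gives $JkGs\ge\sqrt dGP/2$ and $2(J-1)Gs\le GP/\sqrt d$. ∎

**Remark 3.** In the protocol of [21] the query point may differ from the played point. In that protocol a standard cutting-plane scheme covers the remaining range $V<GP/\sqrt d$, with regret $O(GC_0+d\tau V_T^f)$ against all comparators (Appendix C). Combine this with Theorem 2, and apply Theorem 3(b) with $P$ lowered to $\min\{P,\sqrt dV/G\}$. For every convex body, all $P,V\ge0$ and $T\ge T_0$, the Euclidean minimax regret in that protocol is then
$$\tilde\Theta(\sqrt{AV}+A),\qquad A=Gw(\Omega)+\min\{\sqrt d\,GP,\ dV\}.$$

**Remark 4.** No dimension-free bound can be sublinear in $V_T^f$. Take the second instance on $\Omega=[-s,s]^d$ with $s=1/(2\sqrt d)$ and $G=J=n=1$. The losses are linear and the Euclidean diameter is one, yet $V_T^f\le\sqrt d$ and the expected regret is $\sqrt d/2$.

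### 3.4 Two Extensions

Subgradients do not reveal $V_T^f$, so $\alpha$ cannot be tuned by monitoring the variation. Adaptation nevertheless costs only an additive $D\log\log T$ in $C_P$.

**Theorem 4.** (Unknown Variation and Path Length) Let $N=\lceil\log_2(2T)\rceil$ and $\bar C_P=C_P+D\ln N$. There is a deterministic learner that knows only $\Omega$, $G$ and $T$, observes one subgradient at $x_t$ per round, and satisfies
$$\mathcal R_T(u_{1:T})=O\Big(\sqrt{G\bar C_PV_T^f}+G\bar C_P\Big)$$
for all comparator sequences simultaneously.

For static regret, the Lipschitz assumption can also be dropped and the variation can be squared.

**Theorem 5.** (Bounded Losses) Replace Assumption 2 by the condition that each $f_t:\Omega\to[0,B]$ is convex. Given $Q\ge\sum_{t\ge2}\sup_\Omega|f_t-f_{t-1}|^2$, one subgradient at $x_t$ per round suffices for
$$\mathcal R_T^s=O\big(\sqrt{d\tau Q}+d\tau B\big).$$

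This is optimal apart from the factors of $\tau$. Indeed, take the losses of Theorem 3(a) with $P=0$, $GD=B$ and $V=Q/B$, and add $B/2$ to each. They meet the hypotheses and force regret $\Omega(\sqrt{dQ}+dB)$ once $T\ge d+Q/B^2$. The two theorems are proved in Appendices D and E.

## A Proof of Lemma 2

In (i) it suffices to prove the upper bound. Applying it to $F(\cdot+v)$ and $-v$ gives the lower bound.

*Setting (N).* A shift by $v$ changes the density by a factor of at most $e^{2H/\lambda}=e^{\alpha/3}$, which gives (i). The variable $\|\xi\|_*/\lambda$ has the $\mathrm{Gamma}(d,1)$ distribution. Using $y_+\le e^{y/2}$,
$$\mathbb E(\|\xi\|_*-\Lambda)_+\le\lambda2^de^{-3(d+\tau)/2}\le\lambda/T .$$
Finally, $\Phi(0)\ge-D\,\mathbb E\|\xi\|_*=-\lambda dD$.

*Setting (E).* Put $\sigma=2\sqrt\tau\lambda$, $\epsilon=\alpha/3$ and $\nu=\|v\|/\sigma\le\epsilon/(2\sqrt\tau)$. Under the law of $\xi+v$, its log-likelihood ratio against the law of $\xi$ is distributed as $N(\nu^2/2,\nu^2)$. Since $\nu^2/2\le\epsilon/4$, this ratio exceeds $\epsilon$ with probability at most
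$$\exp\big(-(3\epsilon/4)^2/(2\nu^2)\big)\le e^{-\tau}=\zeta .$$
This proves (i).

Next, $\Lambda\ge\sigma(\sqrt d+\sqrt{2\tau})$, so Gaussian concentration gives
$$\mathbb E(\|\xi\|-\Lambda)_+\le\sigma\int_{\sqrt{2\tau}}^\infty e^{-y^2/2}dy\le\frac{\sqrt2\lambda}{eT}.$$
Adding $3\zeta H\le\lambda/(2eT)$ proves (ii). Finally, $\Phi(0)=-\sigma w(\Omega)\ge-\lambda C_0$. ∎

## B Proof of Lemma 6

The volume radius of a $j$-dimensional body is the radius of the Euclidean ball with the same volume. Let $v_j(K)$ be the largest volume radius of a rank-$j$ orthogonal projection of $K$. We use two published theorems. Throughout, $C,c>0$ are absolute constants whose values may change.

- **Milman–Pisier** ([15], in the form given in [12]). Every origin-symmetric convex body $K\subset\mathbb R^d$ satisfies $w(K)\le C\ln(2d)\sum_{j=1}^dj^{-1/2}v_j(K)$.
- **Mendelson–Vershynin** [14, Theorem 1]. Let $E\subseteq[-1,1]^j$ and $0<\epsilon<1$. Every $\epsilon\sqrt j$-separated subset of $E$ has at most $(2/\epsilon)^{Ck}$ points, where $k$ is the largest size of a $c\epsilon$-shattered set of coordinates.

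Here a set $I$ of coordinates is $\beta$-shattered if there are levels $(b_i)_{i\in I}$ with the following property. For every $I'\subseteq I$, some $y\in E$ has $y_i\le b_i$ on $I'$ and $y_i\ge b_i+\beta$ on $I\setminus I'$. If $E$ is compact and convex, its projection to $\mathbb R^I$ then contains $b+[0,\beta]^I$. Indeed, the support function of that projection dominates the support function of the cube.

Translate $\Omega$ so that it contains the origin, and apply the first theorem to $K=\Omega-\Omega$. Some $j$ has $\sqrt j\,v_j(K)\ge c\,w(\Omega)/\ln^2(2d)$. The Rogers–Shephard inequality states that $\mathrm{vol}(M-M)\le4^j\,\mathrm{vol}(M)$ for convex bodies $M\subset\mathbb R^j$. So the corresponding projection $M$ of $\Omega$ has volume radius $\rho\le D$ with
$$\sqrt j\,\rho\ge c\,w(\Omega)/\ln^2(2d).$$

By comparing volumes, a maximal $\rho/2$-separated subset of $M$ has at least $2^j$ points. Apply the second theorem to $E=M/D$ in an orthonormal basis, with $\epsilon=\rho/(2D\sqrt j)$. Since $w(\Omega)\ge D/\sqrt{2\pi}$, we have $\ln(2/\epsilon)\le C\ln(2d)$. Hence $k\ge cj/\ln(2d)$, and a rank-$k$ coordinate projection of $M$ contains a cube of side $c\rho/\sqrt j$. Multiplying these two quantities proves the lemma. ∎

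## C Proof of the Bound in Remark 3

We use the center-of-gravity method with an accuracy certificate [16]. Split the rounds into blocks of length $k=\lceil3d\tau\rceil$. In the first block, run Algorithm 1 with $\alpha=1$. In the second, play the average of the first block's plays. The proof of Theorem 2 applies to any initial segment of rounds. Together with convexity, it bounds $\sum_t(f_t(x_t)-\min f_t)$ over each of these two blocks by $2V_T^f+37GC_0+k\bar V$.

In each block from the second on, start a new cutting-plane run from $\Omega$. Query the centroid $y_i$ of the remaining set, receive a subgradient $g_i$ there, and keep $\{x:\langle g_i,x-y_i\rangle\le0\}$. By Grünbaum's inequality, each cut with $g_i\neq0$ keeps at most a fraction $1-1/e$ of the volume. If all $g_i$ are nonzero, less than $T^{-d}\mathrm{vol}(\Omega)$ remains at the end of the block.

For each $u\in\Omega$, some point of $u+(\Omega-u)/T$ has then been removed. Hence $\min_i\langle g_i,y_i-u\rangle\le GD/T$, and this also holds if some $g_i=0$. By the minimax theorem there are convex weights $\pi_i$ such that $\sum_i\pi_i\langle g_i,y_i-u\rangle\le GD/T$ for all $u\in\Omega$.

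Play $\sum_i\pi_iy_i$ throughout the next block. In each of its rounds, $f_t(x_t)-\min f_t$ is at most $GD/T$ plus the sum of the $\delta$'s over the two blocks. These rounds contribute at most $GD+2k\bar V$ in total. ∎

## D Proof of Theorem 4

The learner feeds the corrected vectors $\hat g_t=g_t+c_t(g_t-g_{t-1})$ to a mixture of copies of Algorithm 1. The numbers $c_t\in[0,1]$ are chosen in Step 2. The mixture follows [8, 19], and a corrected gradient is used for smooth losses in [23]. Put $\hat z_t=(1+c_t)z_t$, so that $|\hat z_t|\le4GD$ on $\Omega$.

**Step 1: the mixture.** For $i=1,\dots,N$, let $a_i=2^{-i-5}$, $\eta_i=a_i/(4GD)$ and $q_1^i=1/N$. Copy $i$ uses $\alpha=a_i$, $H=8G$ and the hint $g_{t-1}$, and proposes $x_t^i$. The learner plays a solution of
$$x_t=\frac{\sum_i\eta_i\tilde q_t^ix_t^i}{\sum_i\eta_i\tilde q_t^i},\qquad\tilde q_t^i=q_t^i\exp\big(\eta_i\langle g_{t-1},x_t-x_t^i\rangle\big).$$
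The right side depends on $x_t$ only through the scalar $\langle g_{t-1},x_t\rangle$, so a solution exists by the intermediate value theorem. The learner then sets $q_{t+1}^i=\tilde q_t^i(1-\eta_i\hat z_t(x_t^i))$ and sends copy $i$ the vector
$$\hat g_t+3a_i\,\mathrm{sign}\big(\hat z_t(x_t^i)\big)\,(\hat g_t-g_{t-1}).$$

We have $\sum_i\eta_i\tilde q_t^i(x_t^i-x_t)=0$. With $e^{-y}\ge1-y$, this gives $\sum_iq_{t+1}^i=\sum_i\tilde q_t^i\le\sum_iq_t^i$. Thus $q_{T+1}^i\le1$. Taking logarithms and using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$,
$$\sum_t\langle\hat g_t,x_t-x_t^i\rangle\le a_i\sum_t|\hat z_t(x_t^i)|+\frac{4GD\ln N}{a_i}.$$
Lemma 4 for copy $i$ gives
$$\sum_t\langle\hat g_t,x_t^i-u_t\rangle+3a_i\sum_t\big(|\hat z_t(x_t^i)|-|\hat z_t(u_t)|\big)\le2a_i\sum_t\big(|\hat z_t(x_t^i)|+|\hat z_t(u_t)|\big)+\frac{144GC_P}{a_i}.$$

When we add these inequalities, the terms $|\hat z_t(x_t^i)|$ cancel. Abbreviate $z_t=z_t(u_t)$, $\rho_t=\langle g_t,x_t-u_t\rangle$ and $b=10a_i\le1/4$. Using $\langle\hat g_t,x_t-u_t\rangle=\rho_t-c_tz_t$ and $|z|=2z_+-z$, we obtain
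$$\sum_t\rho_t\le2b\sum_t(z_t)_++\sum_t(c_t-b)z_t+\frac{1440G\bar C_P}b.\tag{2}$$

**Step 2: the correction.** Let $K=GD$ and $n_t=\langle g_{t-1},x_{t-1}-x_t\rangle$, with $n_1=0$. The learner knows $n_t$, and $|n_t|\le K$. An epoch ends as soon as the sum of $n_t$ over it reaches $4K$ in absolute value. Call the epoch *up* or *down* according to the sign of that sum, and let $J_+$ and $J_-$ count the two kinds.

The learner keeps a positive number $\theta$, initially $1$. Throughout an epoch it uses $c_t=c=\min\{1,\theta\}$. It adds $c/7$ to $\theta$ after an up epoch, and subtracts $c/2$ after a down epoch.

With $\rho_0=0$ and $u_0=u_1$, we have the identity
$$-z_t=\rho_t-\rho_{t-1}+n_t+\langle g_{t-1},u_t-u_{t-1}\rangle.$$
The last term contributes at most $GP$ to $\sum_t(c_t-b)z_t$. Apart from this term, and since $|\rho_t|\le K$, the sum of $z_t$ lies in $[-7K,-2K]$ on an up epoch. It lies in $[2K,7K]$ on a down epoch, and in $[-6K,6K]$ on the unfinished one. For the final value of $\theta$, it follows that
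$$\begin{aligned}\sum_t(c_t-b)z_t&\le GP+6K+\sum_{\rm up}(7Kb-2Kc)+\sum_{\rm down}7Kc\\&=GP+6K+7KbJ_+-14K(\theta-1).\end{aligned}$$

The function $\chi(\theta)=\int_1^\theta dy/\min\{1,y\}$ is at most $\theta-1$. It rises by at least $1/8$ after an up epoch and falls by at most $1$ after a down epoch. Since $4b\le1$,
$$\theta-1\ge\max\{-1,\ J_+/8-J_-\}\ge-1+4b(J_+/8-J_-).$$
Therefore $\sum_t(c_t-b)z_t\le GP+20K+56KbJ_-$.

To bound $J_-$, let $r_t=f_t(x_t)-\min f_t\in[0,K]$. For $t\ge2$,
$$n_t\ge f_{t-1}(x_{t-1})-f_{t-1}(x_t)\ge r_{t-1}-r_t-\delta_t .$$
So the $\delta_t$ sum to at least $3K$ on each down epoch, and $3KJ_-\le\bar V$.

**Step 3: conclusion.** Substituting these estimates and (1) into (2), and subtracting $\sum_t\Delta_t(u_t)$, we get
$$\mathcal R_T(u_{1:T})\le21b\bar V+\frac{1446G\bar C_P}b\qquad\text{for all }b\in\{10a_1,\dots,10a_N\}.$$
Since $\bar V\le2GDT$, the number $b^*=\sqrt{G\bar C_P/\bar V}$ is at least $1/\sqrt{2T}\ge10a_N$. Take the largest grid value $b\le b^*$. Then either $b>b^*/2$ or $b=10a_1$, and the theorem follows. ∎

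## E Proof of Theorem 5

We combine the first claim of Lemma 1, which uses only convexity, with continuous exponential weights. Let $\eta\le c/B$, where the absolute constants $c$ and $K$ are chosen below. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(z)=\min\{2K\eta z_+,1\}$. Define
$$L_t(u)=\sum_{s\le t}\big[\langle g_s,u-x_s\rangle+\psi(z_s(u))\big],\qquad p_t(u)\propto e^{-\eta(L_{t-1}(u)+\langle g_{t-1},u\rangle)}\ \text{ on }\Omega .$$
The learner plays the mean $x_t$ of $p_t$. This point is interior, so a subgradient exists there.

For $X\sim p_t$, the variables $Y=\langle g_t,X-x_t\rangle$ and $Z=z_t(X)$ are log-concave with mean zero. Borell's lemma [4] states that every nonzero log-concave real variable $Y$ satisfies $\mathbb E\exp(|Y|/(C\,\mathbb E|Y|))\le2$ for an absolute constant $C$.

**Step 1: $\mathbb E|Z|\le8B$.** Since $Y\le f_t(X)-f_t(x_t)\le B$ and $\mathbb EY=0$, we have $\mathbb E|Y|\le2B$. It remains to show that $\mathbb E_{p_t}|\langle g_{t-1},X-x_t\rangle|\le6B$. This is trivial for $t=1$, and we continue by induction.

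Suppose it holds at time $t$. We have $p_{t+1}\propto p_te^{-\eta M}$ with $M=Y+Z+\psi(Z)$. Here $|M|\le|Y|+2|Z|$ and $\mathbb EM\le4B$. Jensen's inequality, Hölder's inequality and Borell's lemma give, for small $c$,
$$\mathbb E_{p_{t+1}}|Y|\le e^{4\eta B}\Big(\mathbb E|Y|+\eta\,\mathbb E\big[|Y||M|e^{\eta|M|}\big]\Big)\le e^{4c}(2B+C_1cB)\le3B,$$
where $C_1$ is absolute. Centering at $x_{t+1}$ at most doubles this quantity, which completes the induction.

**Step 2: the integral of $e^{-\eta L_t}$ does not increase.** Put $\mu=\mathbb E|Z|$, so that $\mathbb EZ_+=\mu/2$. Use $e^{-y}\le1-y+\frac12y^2e^{|y|}$, Jensen's inequality for $\psi(Z_+)$, and Borell's lemma. This gives
$$\mathbb Ee^{-\eta(Z+\psi(Z))}\le1-\eta\psi(\mu/2)+C_2\eta^2\mu^2,$$
where $C_2$ is absolute and independent of $K$. Choose $K=4C_2$, and require also that $c\le1/(8K)$. Then $\psi(\mu/2)=K\eta\mu^2/4$, so the right side equals one.

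Let $U=L_{t-1}+\langle g_{t-1},\cdot-x_t\rangle$. Then $p_t\propto e^{-\eta U}$ and $L_t=U+z_t+\psi(z_t)$. By the bound just proved and Jensen's inequality,
$$\int_\Omega e^{-\eta L_t}\le\int_\Omega e^{-\eta U}\le\mathbb E_{p_t}\big[e^{\eta\langle g_{t-1},X-x_t\rangle}\big]\int_\Omega e^{-\eta U}=\int_\Omega e^{-\eta L_{t-1}} .$$
Hence $\int_\Omega e^{-\eta L_T}\le\mathrm{vol}(\Omega)$.

**Step 3: comparison.** The function $\psi$ is nondecreasing and 1-Lipschitz. Lemma 1 therefore gives $\psi(z_t(v))\le\Delta_{t-1}(v)+K\eta\delta_t^2$ for $t\ge2$. Also $\psi(z_1(v))\le B$. Thus
$$L_T(v)\le\sum_t\big(f_t(v)-f_t(x_t)\big)+B+4K\eta Q .$$
Fix $u\in\Omega$. The set $u+(\Omega-u)/T$ has volume $T^{-d}\mathrm{vol}(\Omega)$, and $f_t(v)\le f_t(u)+B/T$ on it. Restricting the integral to this set gives
$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le2B+4K\eta Q+\frac{d\ln T}\eta .$$
The choice $\eta=\min\{c/B,\sqrt{d\tau/Q}\}$ proves the theorem. ∎
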